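# Omega Scaling and the Whole Spectrum: One Inequality Governs Matrix Balancing

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** $\omega$-condition number, matrix balancing, Jacobi scaling, inverse singular value problem, LSQR

**AMS subject classifications:** 15A12, 15A18, 15A29, 65F08, 65F35

## Abstract

Scaling the rows and columns of a nonsingular matrix to unit Euclidean norm minimizes the $\omega$-condition number. We ask what this scaling can do to the whole spectrum.

Let $\alpha,\beta\in\mathbb R^n$ list the squared singular values, in decreasing order, before and after balancing. We prove that
$$\Gamma(\alpha,\beta):=\sum_i(\beta_i-1)\log(\alpha_i/\beta_i)\ge 0 .$$
Up to multiplicity, there is no other inequality. Every pair with $\sum_i\beta_i=n$ and $\Gamma>0$ is attained, without approximation, after each value is repeated sufficiently often. On the boundary $\Gamma=0$, the answer depends on the arithmetic of $\beta$.

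We also show that the nondecreasing functions of $\omega$ are the only continuous, scale-invariant spectral measures that Jacobi scaling never increases. Finally, we show that balancing a matrix with condition number $1+\epsilon$ can produce an exponentially large condition number and force LSQR to take linearly many iterations. We find the exact exponential rate for infinitely many $\epsilon$, and its asymptotics as $\epsilon\to0$.

## 1 Introduction

For a positive definite matrix $M$ of order $n$, consider the condition numbers
$$\kappa(M)=\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)},\qquad \omega(M)=\frac{\operatorname{tr}(M)/n}{\det(M)^{1/n}} .$$
Ghadimi, Jung, Sujanani, Torregrosa-Belén and Wolkowicz [9] compare the diagonal scalings that minimize them. The $\omega$-optimal ones are Jacobi scaling and Sinkhorn–Knopp balancing. In their experiments these usually give fewer PCG and LSQR iterations than the $\kappa$-optimal scalings, even when $\kappa$ is larger.

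A Krylov method responds to the entire spectrum, whereas $\omega$ is one number. This suggests the following question.

> *Into which spectra can $\omega$-optimal scaling transform a given spectrum?*

Let $s(A)$ be the vector of eigenvalues of $A^TA$ in nonincreasing order. A square matrix is *balanced* if all its rows and columns have unit Euclidean norm. We write $\mathcal B(A)$ for the balanced matrix obtained from $A$ by positive row and column scaling. It is unique when it exists, and the notation presupposes existence.

Call $(\alpha,\beta)$ *admissible* if $\alpha,\beta\in\mathbb R^n_{++}$ are nonincreasing and $\sum_i\beta_i=n$. Let $\alpha^{(N)}$ be $\alpha$ with each entry repeated $N$ times. The pair is *$N$-realizable* if some real matrix $A$ of order $nN$ satisfies
$$s(A)=\alpha^{(N)},\qquad s(\mathcal B(A))=\beta^{(N)} .$$
The answer is expressed through
$$\Gamma(\alpha,\beta)=\sum_{i=1}^n(\beta_i-1)\log\frac{\alpha_i}{\beta_i}.$$
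This quantity is unchanged when $\alpha$ is multiplied by a positive scalar, and $\Gamma(\alpha^{(N)},\beta^{(N)})=N\,\Gamma(\alpha,\beta)$.

### 1.1 Main Contributions

(i): Our main result, Theorem 3.6, is summarized in Table 1.1. In particular, for rational $\beta$, an admissible pair is realizable with some multiplicity if, and only if, $\Gamma\ge0$.

**Table 1.1: Realizability of an admissible pair**

| Case | $N$-realizable |
|---|---|
| $\Gamma<0$ | for no $N$ |
| $\Gamma>0$ | for all sufficiently large $N$ |
| $\Gamma=0$, $\beta$ rational | for some $N$ |
| $\Gamma=0$, $\beta_1-1,\dots,\beta_{n-1}-1$ linearly independent over $\mathbb Q$ | if, and only if, $\alpha$ is a multiple of $\beta$ |

(ii): We prove a converse to the $\omega$-optimality of Jacobi scaling. In every dimension $n\ge2$, a continuous, scale-invariant spectral measure for which Jacobi scaling is optimal must be a nondecreasing function of $\omega$ (Theorem 2.4).

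(iii): We determine how much harm balancing can do when $\kappa(A^TA)\le K$. For $B=\mathcal B(A)$, the worst value of $\kappa(B^TB)$ is exponential in $n$ for every $K>1$. We find the exact rate for a sequence of values of $K$ tending to $1$, and show that it is asymptotic to $(\log K)^2/16$ as $K\downarrow1$ (Theorem 4.3). For $K\le e$, the worst-case number of LSQR iterations needed to halve the residual after balancing has order $1+n\log^2K$ (Theorem 4.4).

Section 2 contains the inequality and the characterization of $\omega$. Section 3 contains the constructions, and Section 4 the worst-case results. Appendix A states the results that we quote.

### 1.2 Background; Preliminaries

The measure $\omega$ was introduced by Dennis and Wolkowicz [5], who showed that column normalization minimizes it; see also [16]. Kaporin [17] used it to bound the convergence of conjugate gradients. The link between $\omega$ and balancing is developed in [9, Section 3.2]. Global optimality of balancing was proved earlier, for an equivalent objective, by Diamond and Boyd [6, Theorem 2.1]. For the computation of $\kappa$-optimal scalings see [9, 20].

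One-sided scaling cannot do much damage. The Jacobi scaled matrix has $\kappa$ at most $n$ times the optimum over diagonal scalings [23], and at most the square of that optimum [15]. For two-sided scaling, [6, Theorems 2.1 and 2.2] and Hoeffding's lemma (A4) give
$$\kappa(B^TB)\le4\,\omega(B^TB)^n\le4\,\omega(A^TA)^n\le 4\exp\big(n(\log K)^2/8\big).\tag{1.1}$$
This leaves open whether exponential growth occurs for $K$ near $1$. The largest ratio to the computed $\kappa$-optimal value reported in [9, Section 4.3] is $24$.

Our question resembles Horn's problem on the singular values of products [8]. Here, however, the scaling factors are not prescribed, since $A$ determines them. We know of no earlier description of the possible pairs of spectra.

Several tools are borrowed. Convexity of the spectral norm under exponential scaling is due to Sezginer and Overton [21]; see [7] for extensions. The one-sided case of $\Gamma\ge0$ also follows from a trace inequality of Hiai and Petz [11]. Our use of electrical networks and $\mathbb Q$-linear maps follows the theory of dissections of rectangles [2, 4]. The proof of Theorem 2.4 is in the spirit of Carathéodory's derivation of entropy [3].

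#### 1.2.1 Notation

All matrices are real. We use $\mathbf 1$ for the vector of ones, $\mathbf e_i$ for the unit vectors, $\bullet$ for the Hadamard product, and $\wedge^kA$ for the $k$-th compound of $A$. The matrix norm $\|\cdot\|$ is the spectral norm. Logarithms and exponentials of vectors are taken entrywise. Scalings are written as
$$A=e^{X/2}Be^{-Y/2},\qquad X=\operatorname{Diag}(x),\quad Y=\operatorname{Diag}(y).\tag{1.2}$$
We call $x$ and $y$ the row and column *potentials*. Note that $\mathcal B(A\oplus A')=\mathcal B(A)\oplus\mathcal B(A')$.

## 2 Spectral Constraints on $\omega$-Optimal Scaling

We first derive the inequality, together with an arithmetic condition for equality. We then show that Jacobi scaling singles out $\omega$ among all condition measures.

### 2.1 The Spectral Inequality

For nonsingular $B$, set
$$B_t=e^{tX/2}Be^{-tY/2},\qquad F_k(t)=\sum_{i\le k}\log s_i(B_t)=2\log\|\wedge^kB_t\| .$$

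**Lemma 2.1.** *Each $F_k$ is convex, and $F_n$ is affine with slope $\operatorname{tr}(X-Y)$. Suppose that $s_k(B)>s_{k+1}(B)$ and that $F_k$ is affine on $[0,1]$. Then the span of the first $k$ left (respectively, right) singular vectors of $B$ is invariant under $X$ (respectively, $Y$).*

*Proof.* The claim on $F_n$ follows by taking determinants. Put $H_t=\wedge^kB_t$ and $P_r=\wedge^ke^{rX/2}$. Then
$$H_{t+r}H_{t-r}^T=P_rH_tH_t^TP_r^{-1}.$$
The right side has spectral radius $\|H_t\|^2$, so $\|H_t\|^2\le\|H_{t+r}\|\,\|H_{t-r}\|$. Thus the continuous function $F_k$ is midpoint convex, and hence convex.

Under the additional hypotheses, $\mu=\|H_0\|^2$ is a simple eigenvalue of $H_0H_0^T$. Its eigenvector $u$ is the wedge product of the first $k$ left singular vectors. Hence $F_k$ is analytic near $0$, and so it is affine on a two-sided neighbourhood of $0$.

For small $r>0$, the matrix $Z=P_rH_0H_0^TP_r^{-1}$ therefore has norm at most $\mu$. The vector $w=P_ru$ satisfies $Zw=\mu w$, so $\langle Z^Tw,w\rangle=\mu\|w\|^2$. Equality in Cauchy–Schwarz gives $Z^Tw=\mu w$, that is, $H_0H_0^TP_r^2u=\mu P_r^2u$. So $P_r^2u$ is a multiple of $u$. This says that $e^{rX}$, and hence $X$, preserves the span. Transposing gives the claim for $Y$. ∎

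**Theorem 2.2 (Spectral inequality).** *Let $A$ be nonsingular, $\alpha=s(A)$ and $\beta=s(\mathcal B(A))$. Then $\Gamma(\alpha,\beta)\ge0$. If equality holds, then every $\mathbb Q$-linear map $\ell:\mathbb R\to\mathbb R$ satisfies*
$$\sum_i\ell(\beta_i-1)\log(\alpha_i/\beta_i)=0.\tag{2.1}$$

*Proof.* Write $A$ as in (1.2) with $B=\mathcal B(A)$. By Lemma 2.1, the function
$$\phi(t)=\sum_i(\beta_i-1)\log s_i(B_t)=\sum_{k<n}(\beta_k-\beta_{k+1})F_k(t)+(\beta_n-1)F_n(t)$$
is convex. Since $s_i(B_t)=\beta_i+O(t)$, we have $\beta_i\log(s_i(B_t)/\beta_i)=s_i(B_t)-\beta_i+O(t^2)$. Summing over $i$ gives
$$\phi(t)-\phi(0)=\|B_t\|_F^2-\|B\|_F^2-t\operatorname{tr}(X-Y)+O(t^2).$$
As $B$ is balanced,
$$\phi'(0)=\operatorname{tr}X(BB^T-I)-\operatorname{tr}Y(B^TB-I)=0.\tag{2.2}$$
Hence $\Gamma=\phi(1)-\phi(0)\ge0$.

Suppose that $\Gamma=0$. Then $\phi$ is constant on $[0,1]$, so $F_k$ is affine there whenever $\beta_k>\beta_{k+1}$. For each distinct value $b$ in $\beta$, let $\Pi_b$ and $\Pi_b'$ be the spectral projectors of $BB^T$ and $B^TB$. By Lemma 2.1, $X$ commutes with $\Pi_b$ and $Y$ commutes with $\Pi'_b$. So $B_t$ maps the range of $\Pi'_b$ onto that of $\Pi_b$. Taking the determinant of this block gives, for small $t$,
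$$\sum_{i:\beta_i=b}\log(s_i(B_t)/b)=t\big(\operatorname{tr}X\Pi_b-\operatorname{tr}Y\Pi'_b\big).$$
Both sides are affine on $[0,1]$, so this also holds at $t=1$.

Write $X=\sum_\xi\xi E_\xi$ with diagonal spectral projectors $E_\xi$. These commute with $\Pi_b$, so each $\operatorname{tr}E_\xi\Pi_b$ is an integer. Therefore
$$\sum_b\ell(b-1)\operatorname{tr}X\Pi_b=\sum_\xi\xi\,\ell\big(\operatorname{tr}E_\xi(BB^T-I)\big)=0 .$$
The same holds for $Y$, and (2.1) follows. ∎

**Remark 2.3.** Normalize so that $\sum_i\alpha_i=n$. Then $\Gamma\ge0$ reads
$$\log\omega(A^TA)-\log\omega(B^TB)\ \ge\ \frac1n\sum_i\beta_i\log\frac{\beta_i}{\alpha_i}.$$
Thus $\log\omega$ falls by at least the relative entropy between the two spectra. The proof of the inequality uses only the symmetry of $X,Y$ and (2.2). With $X=0$, it therefore covers Jacobi and block Jacobi scaling as well.

### 2.2 Characterization of $\omega$

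Let $J(M)=D^{-1/2}MD^{-1/2}$, where $D=\operatorname{Diag}(\operatorname{diag}M)$.

**Theorem 2.4 (Uniqueness of $\omega$).** *Let $n\ge2$. Let $f$ be a continuous real function on the positive definite matrices of order $n$, with $f(tQMQ^T)=f(M)$ for $t>0$ and orthogonal $Q$. Then $f(J(M))\le f(M)$ for all $M$ if, and only if, $f=\psi\circ\omega$ with $\psi$ nondecreasing.*

*Proof.* Sufficiency follows from Remark 2.3. For necessity, regard $f$ and $\omega$ as functions of $z\in\mathbb R^n$ through $M=\operatorname{Diag}(e^z)$. Put $b=ne^z/\sum_ie^{z_i}$, so that $\nabla\log\omega=(b-\mathbf 1)/n$. Let $\mathcal U$ be the open set where no $b_i$ equals $1$.

Take $z\in\mathcal U$ and indices with $b_i>1>b_j$. Let $u\ge0$ be the unit vector with
$$u_i^2=\frac{1-b_j}{b_i-b_j},\qquad u_j^2=\frac{b_i-1}{b_i-b_j}.$$
Then $u^T\operatorname{Diag}(b)u=1$, so the compression of $\operatorname{Diag}(b)$ to $u^\perp$ has trace $n-1$. By (A2), $u$ extends to an orthonormal basis in which $\operatorname{Diag}(b)$ has unit diagonal. In this basis $e^{tuu^T/2}$ is diagonal. Hence
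$$f\big(e^{tuu^T/2}\operatorname{Diag}(e^z)\,e^{tuu^T/2}\big)\ge f(z)\qquad\text{for all }t\in\mathbb R .$$

Only a $2\times2$ block with distinct eigenvalues is perturbed. The logarithms of the new eigenvalues are therefore $z+t\xi_{ij}(z)+O(t^2)$, locally uniformly in $z$, where $\xi_{ij}=u\bullet u$. Repeating this step $m$ times with parameter $t/m$ converges, as in Euler's method, to the local flow of the smooth field $\xi_{ij}$. By continuity, $f$ does not decrease along this flow in either time direction. So $f$ is constant along it.

A vector $w$ is orthogonal to all the $\xi_{ij}$ exactly when $w_i/(b_i-1)$ is independent of $i$. Thus these fields span the tangent spaces of the level sets of $\omega$. Composing the flows of $n-1$ independent fields shows that, within $\mathcal U$, $f$ is locally constant on each level set.

Fix a level greater than $1$. Each ray $b=\mathbf 1+r\theta$, with $\theta\perp\mathbf 1$ a unit vector, meets this level at one point, which depends continuously on $\theta$. So $f$ becomes a continuous function of $\theta$ that is locally constant wherever all $\theta_i\ne0$. For $n\ge3$, two such directions are joined by an arc of a great circle on which only finitely many points have a zero coordinate. Hence $f$ is constant on the arc, and by density on the whole level set. For $n=2$, the two directions differ by a permutation. The level $1$ consists of the multiples of $I$. Thus $f=\psi\circ\omega$.

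Finally, let $1\le a<a'$. By (A2) there is $M$ with unit diagonal and $\omega(M)=a$. By the intermediate value theorem, $\omega(DMD)=a'$ for some positive diagonal $D$. Since $J(DMD)=M$, we get $\psi(a)\le\psi(a')$. ∎

## 3 Balancing with Prescribed Spectra

This section proves the converse of Theorem 2.2 in three stages.

- Section 3.1 assembles balanced matrices from $1\times1$ blocks placed on a network. The numbers $\beta_i-1$ act as currents, and the numbers $\log(\alpha_i/\beta_i)$ as voltages.
- Section 3.2 constructs $n\times n$ blocks with rational voltages and adjustable currents.
- Section 3.3 combines these blocks so that the currents cancel exactly.

### 3.1 Networks and Cycles

**Lemma 3.1.** *Let $A=e^{X/2}Be^{-Y/2}$ be nonsingular. Suppose that the rows can be partitioned into groups, on each of which $x$ is constant and the squared row norms of $B$ have mean $1$. Suppose the same for the columns and $y$. Then some $A'$ has $s(A')=s(A)$ and $s(\mathcal B(A'))=s(B)$.*

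*Proof.* Apply (A2) to the diagonal blocks of $BB^T$ and $B^TB$ given by the groups. This yields block diagonal orthogonal matrices $U,V$ for which $UBV^T$ is balanced. They commute with $X,Y$, respectively. So $A'=UAV^T$ is a scaling of $UBV^T$. ∎

A *network* is a finite bipartite multigraph with *row vertices* and *column vertices*, each carrying a real potential. The *voltage* of an edge is the potential of its row end minus that of its column end. The two conditions in the next lemma are Kirchhoff's laws for a cycle.

**Lemma 3.2.** *Let $a_j,b_j>0$ and positive integers $m_j$, $j=1,\dots,2L$, satisfy, for some $\eta>0$,*
$$m_j(b_j-1)=(-1)^j\eta,\qquad\sum_j(-1)^j\log(a_j/b_j)=0 .$$
*Then there is $A$ such that $s(A)$ consists of the $a_j$ and $s(\mathcal B(A))$ consists of the $b_j$, each repeated $m_j$ times.*

*Proof.* Take a cycle with vertices $0,1,\dots,2L\equiv0$, the even ones being row vertices. Edge $j$ joins $j-1$ to $j$. Give vertex $j$ the potential $\sum_{i\le j}(-1)^i\log(a_i/b_i)$. This is consistent by the second condition, and edge $j$ has voltage $\log(a_j/b_j)$.

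Let $B=\bigoplus_j\sqrt{b_j}\,I_{m_j}$. Assign the rows and columns of block $j$ to the row and column ends of edge $j$, with the corresponding potentials. Then $e^{X/2}Be^{-Y/2}=\bigoplus_j\sqrt{a_j}\,I_{m_j}$. By the first condition, the squared norms at each vertex have mean $1$. Apply Lemma 3.1. ∎

### 3.2 Nearly Diagonal Blocks

In this subsection, $(\alpha,\beta)$ is admissible and
$$\Gamma(\alpha,\beta)>0,\qquad\prod_i\alpha_i=\prod_i\beta_i,\qquad c:=\beta-\mathbf 1\ \text{ has no zero entry}.\tag{3.1}$$
For a matrix with $s(B)=\beta$, define
$$d(B)=\big(\operatorname{diag}(BB^T)-\mathbf 1,\ \operatorname{diag}(B^TB)-\mathbf 1\big)\in\mathbf 1^\perp\times\mathbf 1^\perp .$$
The next lemma uses widely separated potentials to scale a nearly diagonal matrix into a nearly triangular one with a different spectrum.

**Lemma 3.3.** *There are $v^+,v^-\in\mathbf 1^\perp\cap\mathbb Q^n$ with $\langle c,v^+\rangle>0>\langle c,v^-\rangle$, and constants $C,T_0$, with the following property. Let $v\in\{v^+,v^-\}$ and $T\ge T_0$. Let $|y_i-y_j|\ge T$ for $i\ne j$, and put $x=y+v$. Then there is a smooth family $B(u)$, with $u$ in an open ball about $0$, such that:*

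1. *$s(B(u))=\beta$ and $s(e^{X/2}B(u)e^{-Y/2})=\alpha$;*
2. *$\|d(B(0))-(c,c)\|\le Ce^{-T/2}$;*
3. *the directional derivatives of $u\mapsto d(B(u))$, taken over all points of the ball, span $\mathbf 1^\perp\times\mathbf 1^\perp$.*

*Proof.* **Choice of $v^\pm$.** Let $\mathcal O_\alpha=\{A:s(A)=\alpha\}$. This is a compact manifold, being an orbit of $O(n)\times O(n)$. Let $\mathcal T$ consist of its upper triangular members with positive diagonal. These diagonal entries are at least $\sqrt{\alpha_n}$, so $\mathcal T$ is compact.

The map taking $A\in\mathcal O_\alpha$ to its strictly lower triangular part is a submersion at each $A\in\mathcal T$. Indeed, $\Omega A$ is a tangent vector for every skew-symmetric $\Omega$. If $\Omega A$ is upper triangular, then so is $\Omega$, whence $\Omega=0$. Surjectivity follows by counting dimensions. In particular, $\mathcal T$ is a manifold.

Define $\delta(A)=(\log A_{ii}^2)_i$, a map from $\mathcal T$ to the hyperplane $\log\beta+\mathbf 1^\perp$. By (A3), its image is the convex hull $\mathcal P$ of the permutations of $\log\alpha$. The affine function $w\mapsto\langle c,w-\log\beta\rangle$ equals $\Gamma>0$ at $\log\alpha$. It equals $-\sum_i(\beta_i-1)\log\beta_i<0$ at the centre of $\mathcal P$. In particular $\alpha$ is not constant, so $\mathcal P$ has interior in the hyperplane.

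By Sard's theorem and compactness, the critical values of $\delta$ form a closed null set. We can therefore choose rational $v^\pm$, with the required signs, so that every permutation of $\log\beta+v^\pm$ is a regular value lying in $\mathcal P$.

**The family.** Relabel the triples $(\beta_i,v_i,y_i)$ so that $y_1>\dots>y_n$. There are only finitely many relabellings, so it suffices to find constants for each. Choose $A^0\in\mathcal T$ with $\delta(A^0)=\log\beta+v$, and let $B^0=\operatorname{Diag}(\beta)^{1/2}$. For parameters $\epsilon=(\epsilon_{ij})_{i\ne j}$, consider on $\mathcal O_\alpha\times\mathcal O_\beta$ the system
$$A_{ij}=\epsilon_{ij}B_{ij}\ \ (i>j),\qquad B_{ij}=\epsilon_{ij}A_{ij}\ \ (i<j),\qquad A_{ii}=e^{v_i/2}B_{ii}\ \ (i<n).\tag{3.2}$$

At $\epsilon=0$, the pair $(A^0,B^0)$ is a solution, and the derivative of the system there is surjective. Indeed, variations of $B$ control the second group of equations, by the transposed submersion property. Variations of $A$ do not affect that group. They control the first and third groups, by the submersion property and the regularity of $\delta(A^0)$.

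The implicit function theorem now gives solutions $(A_\epsilon(u),B_\epsilon(u))$, smooth in small $(\epsilon,u)$ and equal to $(A^0,B^0)$ at $(0,0)$. For $\epsilon=0$, they include all solutions near $(A^0,B^0)$.

Take $\epsilon_{ij}=e^{-|x_i-y_j|/2}=O(e^{-T/2})$ and $B(u)=B_\epsilon(u)$. Item 2 follows by smoothness. For $T>\|v\|_\infty$, the system (3.2) says that $A_\epsilon(u)$ and $e^{X/2}B(u)e^{-Y/2}$ agree, except possibly in entry $(n,n)$. Both have determinant $\prod_i\alpha_i^{1/2}$, because $\sum_iv_i=0$. The $(n,n)$ cofactor is nonzero near $A^0$. So the two matrices are equal, which proves item 1.

**Spanning.** The map $\delta$ is open at $A^0$. Hence every lower triangular $B\in\mathcal O_\beta$ near $B^0$ equals $B_0(u)$ for some $u$. For $i<j$ with $\beta_i\ne\beta_j$, replace the $\{i,j\}$ principal submatrix of $B^0$ by
$$\begin{bmatrix}\sqrt t&0\\ \sqrt{(\beta_i-t)(t-\beta_j)/t}&\sqrt{\beta_i\beta_j/t}\end{bmatrix},$$
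where $t$ lies between $\beta_i$ and $\beta_j$, close to $\beta_i$. The resulting $B$ lies in $\mathcal O_\beta$, and
$$d(B)-d(B^0)=(t-\beta_i)\Big(\mathbf e_i-\mathbf e_j,\ \frac{\beta_j}{t}(\mathbf e_i-\mathbf e_j)\Big).$$

Two values of $t$ give vectors whose span contains $(\mathbf e_i-\mathbf e_j,0)$ and $(0,\mathbf e_i-\mathbf e_j)$. Since $\beta$ is not constant, the pairs with $\beta_i\ne\beta_j$ form a connected graph on the indices. So finitely many differences $d(B_0(u))-d(B_0(0))$ form a basis of $\mathbf 1^\perp\times\mathbf 1^\perp$. They still do with $B_\epsilon$ in place of $B_0$, for small $\epsilon$. These differences are integrals of directional derivatives, and item 3 follows. ∎

### 3.3 Characterization of Realizable Spectra

We need one rounding lemma to pass from real weights to integer multiplicities.

**Lemma 3.4.** *Let $\mathcal S$ be a subset of a Euclidean space $E$. Suppose that $0\in\operatorname{int}\operatorname{conv}\mathcal S$, and that the tangent vectors of smooth curves in $\mathcal S$ span $E$. Then, for all large $N$, zero is a sum of exactly $N$ elements of $\mathcal S$, repetitions allowed.*

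*Proof.* Let $k=\dim E$, and choose $k$ curves with independent tangent vectors. By the inverse function theorem, the sums of $k$ elements of $\mathcal S$ contain a ball, with centre $z$ and radius $r$ say. The sums of $qk$ elements then contain the ball with centre $qz$ and radius $qr$.

Choose a finite set $F\subseteq\mathcal S$ with $0\in\operatorname{int}\operatorname{conv}F$, and an integer $q>\sum_{p\in F}\|p\|/r$. For large $N$, we can write $-qz=\sum_{p\in F}w_p\,p$ with $w_p\ge0$ and $\sum_pw_p=N-qk$. Round each $w_p$ up or down, preserving the sum. The resulting vector is within distance less than $qr$ of $-qz$. Its negative is therefore a sum of $qk$ elements of $\mathcal S$. ∎

**Proposition 3.5.** *Under (3.1), the pair $(\alpha,\beta)$ is $N$-realizable for all sufficiently large $N$.*

*Proof.* **Step 1: the network.** Take $v^\pm$ from Lemma 3.3. For $\sigma=\pm1$, the vector $c/|\langle c,v^\sigma\rangle|$ lies in the rational affine space $\{k\in\mathbf 1^\perp:\langle k,v^\sigma\rangle=\sigma\}$, which has dimension $n-2$. Surround it by a small rational simplex in this space, and clear the denominators of both simplices.

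We obtain an integer $\Delta\ge1$ and, for each $\sigma$, an integer basis $k^{\sigma1},\dots,k^{\sigma,n-1}$ of $\mathbf 1^\perp$. These vectors have the sign pattern of $c$, and
$$\langle k^{\sigma l},v^\sigma\rangle=\sigma\Delta,\qquad c=\gamma_\sigma\sum_l\tau_{\sigma l}k^{\sigma l},\qquad\gamma_\sigma,\tau_{\sigma l}>0,\qquad\sum_l\tau_{\sigma l}=1.\tag{3.3}$$

Let $m$ be large. Take row vertices $z_0,\dots,z_m$, with $z_j$ at potential $j\Delta$. For $j=1,\dots,m$, *cell $j$* consists of the following paths, all with new interior vertices. For each $l$, there is a path $(+,l)$ from $z_{j-1}$ to $z_j$, and a path $(-,l)$ from $z_j$ to $z_{j-1}$.

Path $(\sigma,l)$ has $|k^{\sigma l}_i|$ edges of *type* $(\sigma,i)$, for each $i$. Types with $c_i<0$ are used for steps from a row vertex to a column vertex, and types with $c_i>0$ for the other steps. This is possible because $k^{\sigma l}\perp\mathbf 1$. We use the same order in every cell.

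Give each edge of type $(\sigma,i)$ the voltage $v_i^\sigma$. The potential then changes by $\langle k^{\sigma l},v^\sigma\rangle=\sigma\Delta$ along the path, so the potentials are consistent.

An edge $a$ of type $(\sigma,i)$ on path $(\sigma,l)$ receives the weight $w_a=\tau_{\sigma l}/|c_i|$, and we write $c_a=c_i$. Then
$$\sum_{a\ni p}w_ac_a=0\qquad\text{at every vertex }p.\tag{3.4}$$
At an interior vertex of a path, the two terms cancel. At $z_j$, within each adjacent cell, the paths that start there contribute $-1$ and those that end there contribute $+1$. Moreover, by (3.3), the edges of type $(\sigma,i)$ in one cell have total weight $1/\gamma_\sigma$, independently of $i$.

**Step 2: the blocks.** A *tuple* of sign $\sigma$ is a list $(a_1,\dots,a_n)$, with $a_i$ of type $(\sigma,i)$, whose cell numbers are pairwise at cyclic distance at least $\sqrt m$ modulo $m$. Any $n$ cells exclude at most $n(2\sqrt m+1)<m$ cells. A greedy choice therefore gives:

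> (P) Any two edges of the same type can be completed to tuples by the same $n-1$ edges.

Given a tuple, let $x_i,y_i$ be the potentials of the row and column ends of $a_i$. Then $x=y+v^\sigma$. For large $m$, also $|y_i-y_j|\ge\sqrt m/2$ when $i\ne j$. So Lemma 3.3 provides a family $B(u)$ for this tuple.

Assign row $i$ and column $i$ of $B(u)$ to the two ends of $a_i$. Placing the entries of $d(B(u))$ at these vertices, and zeros elsewhere, gives a vector indexed by the vertices. We call it the *defect* of the block. Let $\mathcal S$ be the set of all defects, over all tuples and all $u$.

Divide the vertices into three classes: the row vertices, the column vertices on $+$ paths, and the column vertices on $-$ paths. Let $E$ be the space of vectors with sum zero on each class. Then $\mathcal S\subseteq E$.

By item 3 of Lemma 3.3, the span of the tangent vectors of curves in $\mathcal S$ contains $\mathbf e_p-\mathbf e_{p'}$ whenever $p,p'$ are row ends, or column ends, of two edges in one tuple. By (P), the same follows for any two edges of the same sign. The vertices $z_j$ meet edges of both signs. So the tangent vectors span $E$.

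**Step 3: zero is interior to $\operatorname{conv}\mathcal S$ in $E$, for large $m$.** Suppose not. Then some $g\in E$ with $\|g\|_\infty=1$ has nonnegative inner product with every element of $\mathcal S$. We write $\approx$ for equality up to an error $O(m^qe^{-\sqrt m/4})$, where $q$ and the implied constant do not depend on $m$ or $g$.

Let $h(a)$ be the sum of the values of $g$ at the two ends of the edge $a$. For a tuple, put $H=\sum_ic_ih(a_i)$. By item 2 of Lemma 3.3, every tuple satisfies $H\ge-O(e^{-\sqrt m/4})$.

Choose a random tuple as follows.

- Pick $\sigma$ with probability proportional to $1/\gamma_\sigma$.
- Pick the list of cell numbers uniformly among the separated lists.
- Independently for each $i$, pick an edge $a$ of type $(\sigma,i)$ in the $i$-th chosen cell, with probability $\gamma_\sigma w_a$.

By cyclic symmetry, each cell number is uniformly distributed. So each edge $a$ of the network is used with probability proportional to $w_a$, and (3.4) gives $\mathbb EH=0$. Every tuple has probability at least a constant times $m^{-n}$. Together with the lower bound on $H$, this gives $H\approx0$ for every tuple.

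By (P), and because $c_i\ne0$, there are numbers $h_i^\sigma$ with $h(a)\approx h_i^\sigma$ for all edges of type $(\sigma,i)$. They satisfy $\langle c,h^\sigma\rangle\approx0$. The sum of $\operatorname{sign}(c_a)h(a)$ along a path telescopes, giving
$$\langle k^{\sigma l},h^\sigma\rangle\approx\sigma\big(g(z_j)-g(z_{j-1})\big)\qquad\text{for all }l,j .$$
Averaging with the weights $\tau_{\sigma l}$ and using (3.3) shows that the right side is $\approx0$. The $k^{\sigma l}$ form a basis of $\mathbf 1^\perp$, so $h_1^\sigma\approx\dots\approx h_n^\sigma$.

Consequently, if two edges of the same sign share a vertex, their other ends $p,p'$ satisfy $g(p)\approx g(p')$. The edges of each sign form a connected bipartite graph with $O(m)$ vertices, and both graphs contain $z_0$. So $g$ is constant, up to $\approx$, on each of the three classes. Since $g\in E$, we get $g\approx0$. For large $m$, this contradicts $\|g\|_\infty=1$.

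**Step 4: assembly.** Fix such an $m$. By Lemma 3.4, for every large $N$ there are $N$ blocks whose defects sum to zero. Their direct sum $B$ has $s(B)=\beta^{(N)}$. Its scaling by the vertex potentials has spectrum $\alpha^{(N)}$, by item 1 of Lemma 3.3. Group the rows and columns by the vertex to which they are assigned. Zero total defect means that the squared norms in each group have mean $1$, so Lemma 3.1 applies. ∎

We can now state the main result.

**Theorem 3.6 (Characterization of realizable spectra).** *Let $(\alpha,\beta)$ be admissible.*

- *(a) If $\Gamma<0$, the pair is not $N$-realizable for any $N$.*
- *(b) If $\Gamma>0$, it is $N$-realizable for all sufficiently large $N$.*
- *(c) If $\Gamma=0$ and $\beta\in\mathbb Q^n$, it is $N$-realizable for some $N$.*
- *(d) If $\Gamma=0$ and $\beta_1-1,\dots,\beta_{n-1}-1$ are linearly independent over $\mathbb Q$, it is $N$-realizable if, and only if, $\alpha$ is a multiple of $\beta$.*

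*Proof.* Part (a) is Theorem 2.2.

In (b) and (c), an index with $\beta_i=1$ contributes nothing to $\Gamma$ and is realized by a direct summand $\sqrt{\alpha_i}\,I_N$. We therefore delete such indices; if none remain, we are done. After rescaling $\alpha$, part (b) is Proposition 3.5.

For (c), choose a positive integer $q$ such that all $k_i=q(\beta_i-1)$ are integers. Let $N$ be a common multiple of the $|k_i|$. In Lemma 3.2, use the pair $(\alpha_i,\beta_i)$ in $|k_i|$ positions, each with multiplicity $N/|k_i|$. Use even positions when $k_i>0$ and odd positions when $k_i<0$, which is possible because $\sum_ik_i=0$. The first condition of the lemma holds with $\eta=N/q$, and the second reads $q\Gamma=0$.

For (d), fix $j<n$. Choose a $\mathbb Q$-linear map with $\ell(\beta_j-1)=1$ and $\ell(\beta_i-1)=0$ for the other $i<n$. Then $\ell(\beta_n-1)=-1$. If the pair is $N$-realizable, (2.1) gives $\alpha_j/\beta_j=\alpha_n/\beta_n$. Conversely, apply Lemma 3.1 to $B=\operatorname{Diag}(\beta^{(N)})^{1/2}$ with constant potentials. ∎

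## 4 Worst-Case Behaviour of Balancing

We now ask how badly balancing can treat a well-conditioned matrix. Section 4.1 concerns $\kappa$, and Section 4.2 concerns LSQR.

### 4.1 Growth of $\kappa$

All scalings of a matrix have the same balanced form. The following is therefore a lower bound on the two-sided $\kappa$-optimal value. It is the best one that depends only on the distribution of the balanced spectrum.

**Corollary 4.1.** *Let $\beta\ne\mathbf 1$ be positive and nonincreasing, with sum $n$. Then*
$$\inf\big\{\log\kappa(A^TA):\ s(\mathcal B(A))=\beta^{(N)},\ N\ge1\big\}=\frac{\sum_i(\beta_i-1)\log\beta_i}{\sum_i\max(\beta_i-1,0)} .$$

*Proof.* Among $\alpha\in[1,K]^n$, the quantity $\Gamma$ is largest when $\alpha_i=K$ for $\beta_i>1$ and $\alpha_i=1$ otherwise. Its value is then $\log K\sum_i\max(\beta_i-1,0)-\sum_i(\beta_i-1)\log\beta_i$. Apply Theorem 3.6(a),(b). ∎

To control the dimension we use an explicit cycle. For $K>1$ and integers $m\ge1$, set
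$$r_m(K)=\frac{\log K-2\log(1+1/m)}{2m+1}.$$
This is positive for large $m$.

**Lemma 4.2.** *Let $r_m(K)>0$ and $\lambda\in(0,1)$. There is a matrix $A$, of order at most $\log(1/\lambda)/r_m(K)+m+1$, such that all entries of $s(A)$ lie in $[1,K]$ and $\lambda$ is an entry of $s(\mathcal B(A))$.*

*Proof.* Put $\eta=1-\lambda$ and $L=\lceil\log(1/\lambda)/((2m+1)r_m(K))\rceil$. In Lemma 3.2, take
$$(a_j,b_j,m_j)=\begin{cases}(1,\ \lambda,\ 1),&j=1,\\ (1,\ 1-\frac{\eta}{m+1},\ m+1),&j>1\text{ odd},\\ (a,\ 1+\frac\eta m,\ m),&j\text{ even}.\end{cases}$$
The first condition holds. The second holds when
$$a^L=\frac1\lambda\Big(1+\frac\eta m\Big)^L\Big(1-\frac\eta{m+1}\Big)^{-(L-1)} .$$
Thus $1<a^L\le(1+1/m)^{2L}/\lambda\le K^L$. The order is $(2m+1)L-m$, which satisfies the stated bound. ∎

Let $\Phi_n(K)$ be the supremum of $\kappa(B^TB)$ over all $B=\mathcal B(A)$ of order $n$ with $\kappa(A^TA)\le K$. Define $\theta>1$ and $\rho(K)$ by
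$$\log K=2\log\theta+\theta-\frac1\theta,\qquad\rho(K)=\frac{(\theta-1)^2}{\theta}.$$

**Theorem 4.3 (Exponential rate).** *For $K>1$, $n\ge1$ and every $m$ with $r_m(K)>0$,*
$$e^{(n-m-1)r_m(K)}\ \le\ \Phi_n(K)\ \le\ 2nK\,e^{n\rho(K)} .$$
*If $\theta=1+1/m$, then*
$$\lim_{n\to\infty}\frac1n\log\Phi_n(K)=\rho(K)=\frac1{m(m+1)} .$$
*As $K\downarrow1$, both $\max_mr_m(K)$ and $\rho(K)$ are asymptotic to $(\log K)^2/16$.*

*Proof.* The lower bound is trivial for $n\le m+1$. Otherwise, use Lemma 4.2 with $\lambda=e^{-(n-m-1)r_m(K)}$, and pad with an identity matrix. The bound follows because a balanced matrix has $s_1\ge1$.

For the upper bound, consider the convex function $\chi(b)=(b-1)\log b$. Its tangent lines at $\theta$ and at $1/\theta$ both take the value $-\rho$ at $b=1$. Hence
$$\chi(b)\ge a(b-1)-\rho\qquad\text{for all }b>0\text{ and }a\in[\chi'(1/\theta),\chi'(\theta)].$$
This interval contains $0$ and has length $\log K$. Multiply $A$ by a scalar so that every $\log\alpha_i$ lies in it. Then every term of $\Gamma$ is at most $\rho$, and Theorem 2.2 gives
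$$(1-\beta_n)\log(\alpha_n/\beta_n)\le(n-1)\rho .$$
Now $\beta_n\le1$, $\log\alpha_n\ge-\log K$ and $\beta_n\log(1/\beta_n)\le1/e<\log2$. So $1/\beta_n\le2Ke^{n\rho}$. Since $\beta_1\le n$, the upper bound follows.

If $\theta=1+1/m$, substitution gives $r_m(K)=\rho(K)=1/(m(m+1))$. If $1+1/m\le\theta<1+1/(m-1)$, monotonicity and the two bounds just proved give
$$\frac1{m(m+1)}\le\max_jr_j(K)\le\rho(K)<\frac1{m(m-1)} .$$
Finally, $\log K\sim4(\theta-1)$ and $\rho\sim(\theta-1)^2$ as $K\downarrow1$. ∎

So for $K$ near $1$, the true rate is asymptotically half of the exponent in (1.1). For a concrete instance, take $K=4$, $m=3$ and $n=1000$. We obtain a matrix with $\|A\|\|A^{-1}\|\le2$ whose balanced form has $\|B\|\|B^{-1}\|>10^{25}$.

### 4.2 LSQR Before and After Balancing

We consider LSQR in exact arithmetic, started from zero, and measure the residual of the system to which it is applied. If $\kappa(A^TA)\le K\le e$, one iteration on $A$ multiplies the residual norm by at most $(K-1)/(K+1)<1/2$.

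Part (a) below is an estimate of Kaporin's type [17], included to show that part (b) has the right order. The choice of right-hand side in (b) follows Greenbaum [10].

**Theorem 4.4.** *Let $1<K\le e$, $n\ge1$ and $0<\epsilon<1$.*

- *(a) If $A$ has order $n$ and $\kappa(A^TA)\le K$, then LSQR on $\mathcal B(A)$ reaches relative residual $\epsilon$ within $3n\log^2K+\log_2(1/\epsilon)+1$ iterations.*
- *(b) For some such $A$ and some right-hand side, LSQR on $\mathcal B(A)$ needs at least $\lfloor n\log^2K/72\rfloor$ iterations to halve the residual.*

*Proof.* (a) Put $W=\sum_i(\beta_i-1-\log\beta_i)=n\log\omega(B^TB)$, a sum of nonnegative terms. By Remark 2.3 and (A4), $W\le n\log^2K/8$. Each $\beta_i\notin[\frac12,\frac32]$ contributes more than $1/11$ to $W$. Consider
$$p(t)=(1-t)^j\prod_{\beta_i\notin[1/2,\,3/2]}(1-t/\beta_i).$$
On $[\frac12,\frac32]$, a factor with $\beta_i>\frac32$ has modulus at most $1$. A factor with $\beta_i<\frac12$ has modulus at most $3/(2\beta_i)\le e^{6(\beta_i-1-\log\beta_i)}$. So $|p|\le2^{-j}e^{6W}$ on the whole spectrum. Take $j=\lceil9W+\log_2(1/\epsilon)\rceil$. The degree is then at most $20W+\log_2(1/\epsilon)+1$, and (A5) applies.

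(b) Put $k+1=\lfloor n\log^2K/72\rfloor$. We may assume $k\ge1$. Let $\tau=\cosh(1/k)$ and
$$\lambda_j=\tfrac14\big(\tau-\cos(j\pi/k)\big)\in(0,1),\qquad j=0,\dots,k .$$
Factoring the Chebyshev polynomial of the second kind gives
$$\prod_j4\lambda_j=2^{1-k}\sinh(1)\sinh(1/k)\ge4^{-k}.$$
Hence $\sum_j\log(1/\lambda_j)\le3(k+1)$.

With $m=\lceil4/\log K\rceil$, we have $r_m(K)\ge\log^2K/22$ and $m+1\le6/\log^2K$. Apply Lemma 4.2 to each $\lambda_j$. The direct sum of these matrices has order at most $72(k+1)/\log^2K\le n$. Pad it with an identity matrix to obtain $A$. Then $\kappa(A^TA)\le K$. For $B=\mathcal B(A)$, the matrix $BB^T$ has orthonormal eigenvectors $u_j$ with eigenvalues $\lambda_j$.

Let $L_j$ be the Lagrange polynomials of the nodes $\lambda_j$. The sign of $L_j(0)$ is $(-1)^j$. This is also the value at $\lambda_j$ of the Chebyshev polynomial $T_k(\tau-4t)$. So $\sum_j|L_j(0)|=T_k(\tau)=\cosh1$.

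Put $w_j=|L_j(0)|/\cosh1$, and take the unit right-hand side $b=\sum_j\sqrt{w_j}\,u_j$. If $\deg p\le k$ and $p(0)=1$, then
$$1=\sum_jL_j(0)p(\lambda_j)\le\cosh(1)\sum_jw_j|p(\lambda_j)|\le\cosh(1)\,\|p(BB^T)b\| .$$
By (A5), the residual norm after $k$ iterations is at least $1/\cosh1>1/2$. ∎

## 5 Conclusion

Up to multiplicity and the boundary case, the single inequality $\Gamma\ge0$ describes everything that balancing can do to a spectrum. The results both support and limit the case for $\omega$ made in [9]. In its favour, $\omega$ is essentially the only spectral measure for which Jacobi scaling is optimal. On the other hand, minimizing $\omega$ over two-sided scalings can turn a nearly orthogonal matrix into one on which LSQR needs linearly many iterations.

Several questions remain open. Our proof gives no useful bound on the multiplicity $N$ in Theorem 3.6(b), and the boundary $\Gamma=0$ is not settled for every $\beta$. The two rates in Theorem 4.3 coincide only for a sequence of values of $K$. Finally, $\Gamma\ge0$ is necessary for Jacobi scaling, but Corollary 4.1 and the bound $\kappa(J(M))\le\kappa(M)^2$ of [15] show that it is not sufficient there. The one-sided pairs of spectra have yet to be described.

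## Appendix A: Technical Results from the Literature

**(A1)** (Sinkhorn and Knopp [22].) A nonsingular $A$ has a balanced scaling if, and only if, $A\bullet A$ has total support. The balanced matrix is then unique, and alternating row and column normalization converges to it.

**(A2)** (Horn [13]; see also Bendel and Mickey [1].) If $G$ is symmetric of order $m$ with trace $m$, then $QGQ^T$ has unit diagonal for some orthogonal $Q$.

**(A3)** (Weyl–Horn theorem [14]; the real form is also a case of Kostant's convexity theorem [18].) Let $\alpha\in\mathbb R^n_{++}$ be nonincreasing and $w\in\mathbb R^n$. A real upper triangular matrix with $s(A)=\alpha$ and $A_{ii}=e^{w_i/2}$ exists if, and only if, $w$ lies in the convex hull of the permutations of $\log\alpha$.

**(A4)** (Hoeffding [12].) If a random variable $Z$ takes values in an interval of length $L$, then $\log\mathbb Ee^Z-\mathbb EZ\le L^2/8$. Hence $\log\omega(M)\le(\log\kappa(M))^2/8$.

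**(A5)** (Paige and Saunders [19].) After $k$ iterations of LSQR on $Bx=b$, started from zero, the residual norm is the minimum of $\|p(BB^T)b\|$ over polynomials with $\deg p\le k$ and $p(0)=1$.
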